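# Geometric Lower Bounds for Distributed Parameter Estimation with Shared Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Özgür and Weissman showed that if each of $n$ nodes writes $k$ bits about its sample on a blackboard, then the squared error in estimating a $d$-dimensional parameter is at least of order $d^2/(n2^k)$ when the Fisher information is bounded, and $d^2/(nk)$ when the score is sub-Gaussian. We extend both theorems to interactive protocols in which each node also holds $q$ qubits of an arbitrary entangled state. For models that are differentiable in quadratic mean on a cube, and $n$ not too small, the bounds become $d^2/(n2^{k+q})$ and $d^2/(n(k+2^q))$. Together with the centralized bound, each is attained up to constants by an explicit model when $k\ge3$ and $n$ exceeds a large polynomial in $d$. In that regime, three bits and $\lceil\log_2d\rceil$ qubits per node estimate a bounded Gaussian mean at the centralized rate. We also show that the original bounds survive unlimited entanglement if $k=1$, or if each node is entangled only with a center that stays silent. In the latter case the sub-Gaussian bound assumes independent score coordinates.

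## 1. Introduction

Suppose that node $i\in[n]$ observes $X_i$, where $X_1,\dots,X_n$ are i.i.d. from $P_\theta$ and $\theta\in\mathbb R^d$. The nodes take turns writing on a public blackboard, at most $k$ bits each, and a center then estimates $\theta$ under squared $\ell_2$ loss. Following work on the Gaussian location model [ZDJW13, BGM+16], Han, Özgür and Weissman [HÖW18] gave two lower bounds for general product models:

$$\frac{d^2}{n(2^k\wedge d)I_0}\qquad\text{and}\qquad\frac{d^2}{n(k\wedge d)\sigma^2}.\tag{1}$$

Here $I_0$ bounds the Fisher information and $\sigma^2$ is the sub-Gaussian parameter of the score. Their errata [HÖW] repairs the proof for interactive protocols. Barnes, Han and Özgür [BHÖ20] proved (1) without product structure through the van Trees inequality. Later work covers other losses and other local constraints [ACST23, BÖ21].

All of these results concern classical nodes that share only random bits. For such nodes both rates in (1) are attained by standard models, so we strengthen the theorems by enlarging the class of protocols. We allow the parties to share an entangled quantum state, as in the model of Cleve and Buhrman [CB97]. By teleportation, this also covers networks with quantum links. The classical proofs rest on the fact that the probability of a transcript is a product with one factor per node, and this fact fails under entanglement.

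We make three contributions.

1. Under the regularity conditions of Section 2.1, we prove (1) for $q$ entangled qubits per node, with $2^k$ replaced by $2^{k+q}$ and $k$ replaced by $k+2^q$. The center may hold any number of qubits and write any number of bits. The case $q=0$ recovers (1) in the form given in [BHÖ20].
2. We identify two classes of protocols for which (1) holds unchanged, however much entanglement is used: one-bit protocols, and protocols in which nodes are entangled only with a silent center. For the second class, the sub-Gaussian bound requires independent score coordinates, as in [HÖW18].
3. We show that $2^{k+q}$ and $k+2^q$ cannot be improved when $k\ge3$ and $n$ is a sufficiently large polynomial in $d$. This determines the minimax rate of the bounded Gaussian location model in that regime.

The closest techniques come from quantum metrology and quantum algorithms. Lemma 10 adapts the additivity arguments of quantum channel estimation [FI08, Hay11, KW21] to nodes whose turns are interleaved. Our protocol accumulates small phases on a shared state, an idea used in multiparty communication [BvDHT99] and related to distributed sensing [ZZS18]. It reads all coordinates from one phase, as in gradient and mean estimation with quantum oracles [Jor05, CHJ22]. To our knowledge, the minimax bounds below and the three-bit protocol are new.

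**Notations.** We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. Logarithms are natural unless indicated. The constant $C$ and the constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ are universal. For a matrix $A$, $A^*$ is its adjoint and $A^{-1}$ its Moore–Penrose inverse. The identity is $\mathrm{Id}$, the semidefinite order is $\preceq$, and $\mathrm i=\sqrt{-1}$. All quantum registers are finite-dimensional.

## 2. Main Results

### 2.1. Assumptions

Fix a cube $\Theta_0=\theta_0+[-\delta,\delta]^d$ in the interior of the parameter set.

**Assumption 1.** *At every $\theta\in\Theta_0$ the model is differentiable in quadratic mean, and its score $S_\theta$ satisfies $\mathbb E_\theta[S_\theta S_\theta^T]\preceq I_0\,\mathrm{Id}$.*

**Assumption 2.** *At every $\theta\in\Theta_0$ the model is differentiable in quadratic mean, and $\mathbb E_\theta e^{\langle u,S_\theta\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u\in\mathbb R^d$.*

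Assumption 2 implies Assumption 1 with $I_0=\sigma^2$. We next define the protocols. The center is party $0$.

**Definition 1 (The class $\Pi_{k,q}$).** The parties share a state $\omega$ on $\mathcal H_0\otimes\cdots\otimes\mathcal H_n$, independent of $\theta$ and of the samples. Party $i$ holds $\mathcal H_i$, and $\dim\mathcal H_i\le2^q$ for $i\ge1$. Each party also has a private, initially unentangled workspace of any size.

The protocol is a finite binary tree whose internal vertices are labeled by speakers. The speaker applies a two-outcome quantum instrument to its own registers and writes the outcome. The instrument may depend on the vertex and, for a node, on its sample. On every path, each node speaks at most $k$ times. The center is unrestricted.

The estimate is a function of the transcript $Y$. All these objects may depend on public randomness.

Since the center may write arbitrarily many bits, this includes any final measurement of its register, up to arbitrarily fine rounding.

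**Definition 2 (The class $\Pi_k^{\rm star}$).** A star protocol belongs to $\Pi_{k,q}$ for some $q$ and satisfies two further conditions.

- Given the public randomness, $\mathcal H_0=\bigotimes_{i=1}^n\mathcal K_i$ and $\omega=\bigotimes_{i=1}^n\omega_i$, where $\omega_i$ is a state on $\mathcal H_i\otimes\mathcal K_i$.
- The center acts only after the nodes have finished.

Both classes contain every classical $k$-bit blackboard protocol. For a class $\Pi$, let

$$R(\Pi)=\inf_{\text{protocols in }\Pi}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta_0}\mathbb E_\theta\|\hat\theta-\theta\|_2^2 .$$

### 2.2. Main Theorems

The three lower bounds hold for all $n,d,k\ge1$ and $q\ge0$.

**Theorem 1 (General lower bound).** *Under Assumption 1,*

$$R(\Pi_{k,q})\ge\frac{d^2}{n(2^{k+q}\wedge d)I_0+\pi^2d/\delta^2}.$$

**Theorem 2 (Sub-Gaussian lower bound).** *Under Assumption 2,*

$$R(\Pi_{k,q})\ge\frac{d^2}{3n\big((k+2^q)\wedge d\big)\sigma^2+\pi^2d/\delta^2}.$$

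The term $\pi^2d/\delta^2$ reflects the size of the cube and is negligible for large $n$. Theorem 2 shows that the classical sub-Gaussian bound keeps its order for all $q\le\log_2k$. In two cases, no restriction on $q$ is needed.

**Theorem 3 (Lower bounds with unlimited entanglement).** *Let Assumption 1 hold.*

*(i) For star protocols,*

$$R(\Pi_k^{\rm star})\ge\frac{d^2}{n(2^k\wedge d)I_0+\pi^2d/\delta^2}.$$

*If also Assumption 2 holds and $S_\theta$ has independent coordinates for every $\theta\in\Theta_0$, then*

$$R(\Pi_k^{\rm star})\ge\frac{d^2}{2n(k\wedge d)\sigma^2+\pi^2d/\delta^2}.$$

*(ii) For one-bit protocols and every $q$,*

$$R(\Pi_{1,q})\ge\frac{d^2}{nI_0+\pi^2d/\delta^2}.$$

### 2.3. Applications

The exponential dependence on $q$ in Theorem 2 is attained.

**Theorem 4 (Gaussian location model).** *Let $P_\theta=\mathcal N(\theta,\mathrm{Id})$ and $\Theta_0=[-1,1]^d$. For $k\ge3$, $q\ge0$ and $n\ge4d(2^q\wedge d)^{54}$,*

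$$R(\Pi_{k,q})\asymp\frac{d^2}{n(k+2^q)}\vee\frac dn .$$

Thus, for $n\ge4d^{55}$, three bits and $\lceil\log_2d\rceil$ qubits per node give risk $O(d/n)$. Classical nodes need $\Omega(d)$ bits each to do so. Theorem 1 is also attained.

**Proposition 5 (Labeled Gaussian mixture).** *Let $k\ge3$, $s=2^{k-3}$ and $d=sp$ for an integer $p\ge1$. Write $\theta=(\theta^{(1)},\dots,\theta^{(s)})\in[-1,1]^d$. Let each sample consist of a uniform label $J\in[s]$ and a draw from $\mathcal N(\theta^{(J)},\mathrm{Id}_p)$. Then Assumption 1 holds with $I_0=1/s$, and for $n\ge16d(2^q\wedge d)^{54}$,*

$$R(\Pi_{k,q})\asymp\frac{d^2}{n(2^{k+q}\wedge d)I_0}.$$

For quantum links, the direction of communication matters.

**Corollary 6 (Quantum links).** *Consider the model of Theorem 4. Suppose that the parties share no entanglement. In addition to the $k$-bit blackboard, they may exchange qubits in an order determined by the transcript.*

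*(i) If each node sends and receives at most $q$ qubits in total, then for $k\ge3$ and $n\ge4d(2^q\wedge d)^{54}$ the minimax risk is of order $\frac{d^2}{n(k+2^q)}\vee\frac dn$.*

*(ii) If each node only sends at most $q$ qubits to a center that acts at the end, then for $n\ge d$ the minimax risk is of order $\frac{d^2}{n(k+q)}\vee\frac dn$.*

**Corollary 7 (Distribution estimation).** *For $n\ge d^2/(2^k\wedge d)$, every $k$-bit star protocol for estimating a distribution on $2d$ symbols has worst-case squared $\ell_2$ risk $\gtrsim\frac d{n2^k}\vee\frac1n$.*

Section 3 represents a protocol by operators and splits its Fisher information among the nodes. Section 4 proves Theorems 1–3. Section 5 constructs the protocol and proves the applications.

## 3. Representations of Entangled Blackboard Protocols

### 3.1. Tree representation

Fix the public randomness. Denote the root by $\varnothing$, the children of a vertex $v$ by $v0$ and $v1$, and the leaves by $y$.

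Call a family of matrices $(A_v)$ **$i$-additive** if, at every internal vertex $v$,

- $A_{v0}+A_{v1}=A_v$ when party $i$ speaks at $v$;
- $A_{v0}=A_{v1}=A_v$ otherwise.

The next two lemmas replace [HÖW18, Lemmas 9 and 10].

**Lemma 8.** *There are $i$-additive families of positive semidefinite operators $M_{i,v}(x_i)$ on $\mathcal H_i$, with $M_{i,\varnothing}=\mathrm{Id}$ and with $M_{0,v}$ independent of the samples, such that*

$$\mathbb P(Y=y\mid x_1,\dots,x_n)=\operatorname{tr}\Big[\omega\bigotimes_{i=0}^nM_{i,y}(x_i)\Big].$$

*In particular, $0\preceq M_{i,v}\preceq\mathrm{Id}$.*

*Proof.* Let $\mathcal E_{i,v}$ be the completely positive map that appends the workspace of party $i$ and then applies its instrument branches along the path to $v$. Define $M_{i,v}$ by $\operatorname{tr}\mathcal E_{i,v}(\rho)=\operatorname{tr}(\rho M_{i,v})$. The parties act on different tensor factors, which gives the formula. The two branches of an instrument sum to a trace-preserving map, which gives additivity. ∎

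**Lemma 9.** *If $(A_{i,v})_v$ is $i$-additive for each $i$, then $\sum_y\bigotimes_iA_{i,y}=\bigotimes_iA_{i,\varnothing}$.*

*Proof.* At an internal vertex only the speaker's factor changes. Hence the tensor products at the two children sum to the tensor product at the parent. Induct from the leaves. ∎

### 3.2. Minimax lower bound

Let $Q_\theta$ be the law of $Y$, and let $I_Y(\theta)$ be its Fisher information matrix. Differentiability in quadratic mean gives $\mathbb E_\theta S_\theta=0$ and $\nabla\mathbb E_\theta f=\mathbb E_\theta[fS_\theta]$ for bounded $f$. By Lemma 8 and Assumption 1, each $Q_\theta(y)$ is therefore differentiable and Lipschitz on $\Theta_0$.

As in [BHÖ20], we use the van Trees inequality [GL95]. With $\theta$ drawn from the product cosine-squared prior on $\Theta_0$, it states that

$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{d^2}{\sup_{\theta\in\Theta_0}\operatorname{tr}I_Y(\theta)+\pi^2d/\delta^2}.\tag{2}$$

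This is a bound on the Bayes risk, so it can be averaged over the public randomness. Data processing gives $\operatorname{tr}I_Y(\theta)\le ndI_0$, which accounts for every "$\wedge\,d$" in Theorems 1–3.

Now fix $\theta$ and drop it from the notation. Put

$$\bar M_{i,v}=\mathbb EM_{i,v}(X),\qquad D^j_{i,v}=\mathbb E[S_j(X)M_{i,v}(X)].$$

Both families are $i$-additive, and $D^j_{i,\varnothing}=0$. For $i\ge1$, define a positive semidefinite operator $\omega_{i,y}$ on $\mathcal H_i$ by

$$\operatorname{tr}(\omega_{i,y}A)=\operatorname{tr}\Big[\omega\Big(A\otimes\bigotimes_{l\ne i}\bar M_{l,y}\Big)\Big]\quad\text{for all }A.$$

If node $i$ has written $k_i(v)$ bits on the way to $v$, then $2^{-k_i(v)}\mathrm{Id}$ is $i$-additive. Applying Lemma 9 to $\bar M_{i,v}$ and to this family gives

$$\sum_y\operatorname{tr}(\omega_{i,y}\bar M_{i,y})=1,\qquad\sum_y\operatorname{tr}\omega_{i,y}\le2^k.\tag{3}$$

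The samples need not be independent given $Y$. The Fisher information can nevertheless be bounded by a sum over nodes.

**Lemma 10.** *For $i\in[n]$ and $j\in[d]$, let $(T^j_{i,v})_v$ be $i$-additive with $T^j_{i,\varnothing}=0$. Suppose that at each leaf, $T^j_{i,y}+T^{j*}_{i,y}=2D^j_{i,y}$ and the range of $T^j_{i,y}$ lies in that of $\bar M_{i,y}$. Then*

$$\operatorname{tr}I_Y\le\sum_{i=1}^n\sum_y\operatorname{tr}\Big[\omega_{i,y}\sum_{j=1}^dT^{j*}_{i,y}\bar M_{i,y}^{-1}T^j_{i,y}\Big].\tag{4}$$

*Proof.* Fix $j$. Let $\bar M_y=\bigotimes_i\bar M_{i,y}$ and $Z_y=\sum_{i=1}^n\bar M_{i,y}^{-1}T^j_{i,y}$, where the $i$-th summand acts on $\mathcal H_i$. The product rule gives $\partial_jQ(y)=\operatorname{Re}\operatorname{tr}(\omega\bar M_yZ_y)$. By Cauchy–Schwarz,

$$(\partial_jQ(y))^2\le Q(y)\operatorname{tr}(\omega Z_y^*\bar M_yZ_y).$$

Expand $Z_y^*\bar M_yZ_y$ over pairs $(i,i')$. The term with $i\ne i'$ equals

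$$T^{j*}_{i,y}\otimes T^j_{i',y}\otimes\bigotimes_{l\ne i,i'}\bar M_{l,y},$$

and its sum over $y$ is zero by Lemma 9. The terms with $i=i'$, summed over $y$ and $j$, give (4). ∎

## 4. Lower Bounds via Geometric Inequalities

We will use Bessel's inequality in the following form. For a square-integrable function $h$ with values in a Hilbert space, Assumption 1 gives

$$\sum_{j=1}^d\|\mathbb E[S_jh(X)]\|^2\le I_0\,\mathbb E\|h(X)\|^2.\tag{5}$$

### 4.1. Proof of Theorems 1 and 2 via Geometric Inequality I

The inequalities of [HÖW18] measure how far conditioning on an event can move the score in one direction. A register of dimension $r$ leads to the same question for $r$ directions at once.

**Lemma 11 (Geometric Inequality I).** *Let $0\preceq M(x)\preceq\mathrm{Id}$ act on $\mathbb C^r$, and put $\bar M=\mathbb EM(X)$ and $D^j=\mathbb E[S_jM(X)]$. The range of $D^j$ lies in that of $\bar M$. For a unit vector $\phi$ with $\alpha=\langle\phi,\bar M\phi\rangle$,*

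$$\sum_{j=1}^d\langle\phi,D^j\bar M^{-1}D^j\phi\rangle\le\begin{cases}rI_0&\text{under Assumption 1},\\[2pt]4\sigma^2\alpha\left(\dfrac r2\log2+\log\dfrac1\alpha\right)&\text{under Assumption 2}.\end{cases}$$

*Proof.* Define $V:\mathbb C^r\to L^2(P_\theta;\mathbb C^r)$ by $(Vw)(x)=M(x)^{1/2}w$. Then $V^*V=\bar M$, and $\mathsf P=V\bar M^{-1}V^*$ is an orthogonal projection of rank at most $r$.

Let $g_j(x)=S_j(x)M(x)^{1/2}\phi$. Then $V^*g_j=D^j\phi$. This proves the range statement and shows that the left side equals $\sum_j\|\mathsf Pg_j\|^2$.

Put $a(x)=\langle\phi,M(x)\phi\rangle\in[0,1]$. The Gram matrix of $g_1,\dots,g_d$ is $\mathbb E[a(X)SS^T]$, and it has the same nonzero eigenvalues as $\sum_jg_jg_j^*$. By Ky Fan's maximum principle, $\sum_j\|\mathsf Pg_j\|^2$ is at most the sum of its $r\wedge d$ largest eigenvalues. Hence, for some orthogonal projection $\mathsf U$ on $\mathbb R^d$ of rank at most $r$,

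$$\sum_j\|\mathsf Pg_j\|^2\le\mathbb E\big[a(X)\|\mathsf US\|_2^2\big].\tag{6}$$

Under Assumption 1, this is at most $rI_0$. Under Assumption 2, let $G$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{\|\mathsf US\|_2^2/(4\sigma^2)}=\mathbb Ee^{\langle\mathsf UG,S\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|\mathsf UG\|_2^2/4}\le2^{r/2}.$$

If $\alpha>0$, Jensen's inequality under the probability measure $a\,dP_\theta/\alpha$ bounds the right side of (6) by $4\sigma^2\alpha\log(2^{r/2}/\alpha)$. If $\alpha=0$, that side vanishes. ∎

We now apply Lemma 10 with $T=D$, and put $r=2^q$. Fix $i$ and take spectral decompositions $\omega_{i,y}=\sum_tw_{y,t}\phi_{y,t}\phi_{y,t}^*$. Let $\alpha_{y,t}=\langle\phi_{y,t},\bar M_{i,y}\phi_{y,t}\rangle$. By (3) and Jensen's inequality,

$$\sum w_{y,t}\le2^k,\qquad\sum w_{y,t}\alpha_{y,t}=1,\qquad\sum w_{y,t}\alpha_{y,t}\log\frac1{\alpha_{y,t}}\le k\log2.\tag{7}$$

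Under Assumption 1, Lemma 11 shows that node $i$ contributes at most $2^krI_0$ to (4). Under Assumption 2, it contributes at most

$$4\sigma^2(k+r/2)\log2\le3\sigma^2(k+r).$$

Theorems 1 and 2 follow from (2). ∎

### 4.2. Proof of Theorem 3(i) via Geometric Inequality II

For star protocols we work with the center's registers, and the dimension disappears. The second inequality below is a matrix counterpart of the bound in [BÖ21].

**Lemma 12 (Geometric Inequality II).** *Let $0\preceq\rho(x)\preceq\tau$, where $\operatorname{tr}\tau=1$. Put $\bar\rho=\mathbb E\rho(X)$ and $\alpha=\operatorname{tr}\bar\rho$. Let $\Lambda_j$ be the Hermitian solution, supported on the range of $\bar\rho$, of*

$$\bar\rho\Lambda_j+\Lambda_j\bar\rho=2\,\mathbb E[S_j\rho(X)],$$

*and let $F=\sum_j\operatorname{tr}(\bar\rho\Lambda_j^2)$. Under Assumption 1, $F\le I_0$. Under Assumption 2 with independent score coordinates, $F\le2\sigma^2\alpha\log(1/\alpha)$.*

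*Proof.* Assume $\alpha>0$, and restrict all operators to the range of $\tau$. Almost surely, $\rho(X)$ is supported on the range of $\bar\rho$. On Hermitian matrices with this support, define

$$\mathcal J(A)=2\int_0^\infty e^{-t\bar\rho}Ae^{-t\bar\rho}\,dt.$$

This map inverts $A\mapsto(\bar\rho A+A\bar\rho)/2$ and preserves positivity. It satisfies $\mathcal J(\bar\rho)\preceq\mathrm{Id}$, and $\operatorname{tr}(A\mathcal J(B))$ is an inner product. Applying (5) in this inner product gives

$$F\le I_0\,\mathbb E\operatorname{tr}[\rho(X)\mathcal J(\rho(X))]\le I_0\operatorname{tr}[\tau\mathcal J(\bar\rho)]\le I_0.$$

For the second claim we use a consequence of Lieb's concavity theorem, obtained by iterating [Tro12, Corollary 3.3]. If $H_0$ is a fixed Hermitian matrix and $H_1,\dots,H_d$ are independent random Hermitian matrices, then

$$\mathbb E\operatorname{tr}\exp\Big(H_0+\sum_jH_j\Big)\le\operatorname{tr}\exp\Big(H_0+\sum_j\log\mathbb Ee^{H_j}\Big).$$

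Take $H_0=\log\tau$ and $H_j=\sigma^{-2}(S_j\Lambda_j-\Lambda_j^2/2)$, and put $H=\sum_{j\ge1}H_j$. Diagonalizing $\Lambda_j$ shows that $\mathbb Ee^{H_j}\preceq\mathrm{Id}$. Hence $Z(x)=\operatorname{tr}e^{\log\tau+H(x)}$ has mean at most one.

Let $a(x)=\operatorname{tr}\rho(x)$. When $a(x)>0$, the state $\hat\rho=\rho(x)/a(x)$ satisfies $\hat\rho\preceq\tau/a(x)$. The Gibbs variational principle and operator monotonicity of the logarithm give

$$\operatorname{tr}(\hat\rho H(x))\le\operatorname{tr}[\hat\rho(\log\hat\rho-\log\tau)]+\log Z(x)\le\log\frac{Z(x)}{a(x)}.$$

Multiply by $a(x)$ and take expectations. Jensen's inequality yields

$$\frac F{2\sigma^2}=\mathbb E\operatorname{tr}[\rho(X)H(X)]\le\alpha\log\frac{\mathbb EZ}\alpha\le\alpha\log\frac1\alpha.\qquad∎$$

In a star protocol, cut the tree where the center starts to act, and let $y$ range over the resulting leaves. Put

$$\rho_{i,v}(x)=\operatorname{tr}_{\mathcal H_i}[\omega_i(M_{i,v}(x)\otimes\mathrm{Id})].$$

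This family is $i$-additive, and $0\preceq\rho_{i,v}(x)\preceq\rho_{i,\varnothing}$ with $\operatorname{tr}\rho_{i,\varnothing}=1$. Define $\bar\rho_{i,y}$, $\alpha_{i,y}$, $\Lambda_{i,y,j}$ and $F_{i,y}$ as in Lemma 12.

The center's unnormalized state at $y$ is $\bar\rho_y=\bigotimes_i\bar\rho_{i,y}$. With $\Lambda=\sum_i\Lambda_{i,y,j}$, we have $\partial_j\bar\rho_y=(\bar\rho_y\Lambda+\Lambda\bar\rho_y)/2$. For each effect $N$ of the center's measurement, Cauchy–Schwarz gives, as in [BC94],

$$(\partial_j\operatorname{tr}N\bar\rho_y)^2\le\operatorname{tr}(N\bar\rho_y)\operatorname{tr}(N\Lambda\bar\rho_y\Lambda).$$

The effects sum to the identity, so

$$\operatorname{tr}I_Y\le\sum_{j,y}\operatorname{tr}\Big[\bar\rho_y\Big(\sum_i\Lambda_{i,y,j}\Big)^2\Big]=\sum_i\sum_yw_{i,y}F_{i,y},\qquad w_{i,y}=\prod_{l\ne i}\alpha_{l,y}.$$

The cross terms vanish by Lemma 9, because $\operatorname{tr}(\bar\rho_{i,y}\Lambda_{i,y,j})=\partial_j\alpha_{i,y}$ comes from an $i$-additive family with root value zero.

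As in (3), we have $\sum_yw_{i,y}\le2^k$ and $\sum_yw_{i,y}\alpha_{i,y}=1$, so (7) holds for these weights. Lemma 12 therefore bounds each node's contribution by $2^kI_0$ in general, and by $2\sigma^2k\log2$ in the independent sub-Gaussian case. Apply (2). ∎

### 4.3. Proof of Theorem 3(ii)

Here we use non-Hermitian operators in Lemma 10. Suppose that node $i$ writes its only bit at vertex $v$, with effects $M_1(x)$ and $M_0(x)=\mathrm{Id}-M_1(x)$. Put

$$\Delta(x)=M_1(x)-\bar M_1,\qquad A=\mathbb E\Delta(X)^2,\qquad D^j=\mathbb E[S_j\Delta(X)].$$

By (5), $\sum_j(D^j)^2\preceq I_0A$. There are therefore Hermitian matrices $Z_j$, supported on the range of $A$, with $AZ_j+Z_jA=2D^j$.

Let $W=\sum_jZ_jAZ_j$. We claim that $W\preceq I_0\mathrm{Id}$. Every matrix $B$ satisfies

$$(B+B^*)^2-2(B^2+B^{*2})=(B-B^*)^*(B-B^*)\succeq0.$$

Taking $B=AZ_j$ and summing over $j$ gives $AW+WA\preceq2I_0A$. An eigenvector $\phi$ of $W$ with eigenvalue $\lambda>0$ lies in the range of $A$, so $\langle\phi,A\phi\rangle>0$. Testing the last inequality on $\phi$ gives $\lambda\le I_0$, which proves the claim.

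For $c\in\{0,1\}$, set

$$T^j_c=\mathbb E[M_c(X)\Delta(X)]Z_j.$$

Then $T^j_1=AZ_j=-T^j_0$. Assign $T_c^j$ to $vc$ and all its descendants, and do this at every vertex where node $i$ speaks. Assign zero wherever node $i$ has not yet spoken. The resulting family is $i$-additive and has the Hermitian part required in Lemma 10.

Let $V$ and $\mathsf P$ be as in the proof of Lemma 11, built from $M_c$. Then $T^j_c\phi=V^*g$ for $g(x)=M_c(x)^{1/2}\Delta(x)Z_j\phi$, which gives the range condition. Moreover, $\|\mathsf Pg\|\le\|g\|$ gives

$$T_c^{j*}\bar M_c^{-1}T^j_c\preceq Z_j\,\mathbb E[\Delta M_c\Delta]\,Z_j.$$

Thus the operators $U_c=\sum_jT_c^{j*}\bar M_c^{-1}T^j_c$ satisfy $U_0+U_1\preceq W\preceq I_0\mathrm{Id}$.

Increase $U_0$ to $I_0\mathrm{Id}-U_1$, and assign $I_0\mathrm{Id}$ wherever node $i$ has not yet spoken. This gives an $i$-additive family that dominates the operators in (4) and has root value $I_0\mathrm{Id}$. By Lemma 9, node $i$ contributes at most $I_0$. Hence $\operatorname{tr}I_Y\le nI_0$, and (2) completes the proof. ∎

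## 5. Matching Upper Bounds

### 5.1. Averaging vectors with three bits per node

The next lemma estimates $b$ means at once. Each estimate has the order of variance available from $m$ uncompressed samples.

**Lemma 13.** *Let $b\ge1$ and $m=b^{52}$, and suppose that node $i\in[m]$ holds $x_i\in\{\pm1\}^b$. There is a protocol in which each node holds a register of dimension $8(b+1)$, the nodes simultaneously write three bits each, and the center then outputs $\xi\in\mathbb R^b$ with $\|\xi\|_\infty\le C/\sqrt m$. If the $x_{ij}$ are independent with means $\mu_j$, then*

$$|\mathbb E\xi_j-\mu_j|\le C\big(b^{-1}\|\mu\|_2+m\|\mu\|_2^3\big),\qquad j\in[b].\tag{8}$$

*Proof.* The center will hold a superposition over $u\in\{0,1\}^b$. Node $i$ will contribute approximately the phase $e^{\mathrm i\varepsilon\langle u,x_i\rangle}$, where $\varepsilon=m^{-1/2}$.

*Step 1: a three-term identity.* Let $e_0,\dots,e_b$ be the standard basis of $\mathbb C^{b+1}$, and let $E_{lj}=e_le_j^T$. For $l,j\in[b]$, define the real symmetric matrices

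$$A_{1,l}=E_{0l}+E_{l0},\qquad A_{2,l}=E_{ll},\qquad A_{3,l}=lE_{ll},$$

$$B_{1,j}=E_{0j}+E_{j0},\qquad B_{3,j}=\sum_{l\in[b]\setminus\{j\}}\frac{E_{lj}+E_{jl}}{j-l},\qquad B_{2,j}=-E_{jj}-jB_{3,j}.$$

The last two terms use the rank-two matrix $(l-j)$, familiar from nondeterministic quantum protocols for non-equality [dW03]. Direct multiplication gives

$$A_{1,l}B_{1,j}=\mathbb 1(l=j)E_{00}+E_{lj},$$

$$A_{2,l}B_{2,j}+A_{3,l}B_{3,j}=E_{ll}\big(-E_{jj}+(l-j)B_{3,j}\big)=-E_{lj}.$$

With $A_t(x)=\sum_lx_lA_{t,l}$ and $B_t(u)=\sum_ju_jB_{t,j}$, we obtain

$$\sum_{t=1}^3A_t(x)B_t(u)=\langle u,x\rangle E_{00}.\tag{9}$$

The operator norms satisfy $\sum_t\|A_t(x)\|\le3b$. Since $\|B_{3,j}\|\le\pi/\sqrt3<2$, they also satisfy $\sum_t\|B_t(u)\|\le6b^2$.

Put $\gamma=1/(2b^4)$, and define

$$\Sigma=\operatorname{diag}\big(\sqrt{1-\gamma},\sqrt{\gamma/b},\dots,\sqrt{\gamma/b}\big),\qquad\psi=\sum_{l=0}^b\Sigma_{ll}\,e_l\otimes e_l,\qquad\psi'=\frac{e_0\otimes e_0}{\sqrt{1-\gamma}}.$$

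Then $\|\psi\|=1$ and $\|\psi'-\psi\|^2=\gamma/(1-\gamma)\le b^{-4}$.

Let $\tilde B_t(u)=\Sigma^{-1}B_t(u)\Sigma^{-1}$. The coefficient matrix of $(A\otimes B)\psi$ is $A\Sigma B^T$, so (9) becomes

$$\sum_{t=1}^3\big(A_t(x)\otimes\tilde B_t(u)\big)\psi=\langle u,x\rangle\psi'.\tag{10}$$

*Step 2: one node produces a small phase.* Work on $(\mathbb C^2)^{\otimes3}\otimes\mathbb C^{b+1}\otimes\mathbb C^{b+1}$. The node holds the three qubits and the first copy of $\mathbb C^{b+1}$. The center holds the second copy.

Let $\mathsf X_t,\mathsf Y_t,\mathsf Z_t$ be the Pauli matrices on qubit $t$, and let $\chi$ be the unit vector fixed by $\mathsf X_1,\mathsf X_2,\mathsf X_3$. Put $\Psi=\chi\otimes\psi$ and $\Psi'=\chi\otimes\psi'$. Define the Hermitian operators

$$K_x=2b^3\sum_t\mathsf Y_t\otimes A_t(x)\otimes\mathrm{Id},\qquad L_u=\frac1{2b^3}\sum_t\mathsf Z_t\otimes\mathrm{Id}\otimes\tilde B_t(u).$$

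Since $\|\Sigma^{-1}\|^2=2b^5$, both have norm at most $6b^4$. Pauli matrices on different qubits commute, and $[\mathsf Y_t,\mathsf Z_t]=2\mathrm i\mathsf X_t$. Hence (10) gives

$$[K_x,L_u]\Psi=2\mathrm i\langle u,x\rangle\Psi'.$$

Let $\eta=\sqrt{\varepsilon/2}$, and consider the unitary

$$W_{u,x}=e^{-\mathrm i\eta K_x}e^{\mathrm i\eta L_u}e^{\mathrm i\eta K_x}e^{-\mathrm i\eta L_u}.$$

Its second-order Taylor polynomial in $\eta$ is $\mathrm{Id}+\eta^2[K_x,L_u]$, and its third derivative has norm at most $(24b^4)^3$. Using $|\langle u,x\rangle|\le b$ and $\eta\le b^{-13}$, we get

$$\big\|W_{u,x}\Psi-e^{\mathrm i\varepsilon\langle u,x\rangle}\Psi\big\|\le\varepsilon b\cdot b^{-2}+\frac{\varepsilon^2b^2}2+\frac{(24b^4\eta)^3}6\le\frac{C\varepsilon}b.$$

Both vectors on the left have unit length. Therefore the overlap $f(u,x)=e^{-\mathrm i\varepsilon\langle u,x\rangle}\langle\Psi,W_{u,x}\Psi\rangle$ satisfies

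$$|f(u,x)|\le1,\qquad1-\operatorname{Re}f(u,x)\le\frac C{mb^2}.\tag{11}$$

*Step 3: the protocol.* Let $\mathbb E_0$ denote expectation for independent uniform signs, and let $\vartheta_u$ be an argument of the complex number $\mathbb E_0f(u,x)$. The shared state is

$$2^{-b/2}\sum_{u\in\{0,1\}^b}e^{-\mathrm im\vartheta_u}\,|u\rangle\otimes\big(e^{-\mathrm i\eta L_u}\Psi\big)^{\otimes m},$$

where the center holds the $b$ control qubits $|u\rangle$. This state does not depend on the inputs or on $\mu$. The parties proceed as follows.

1. Node $i$ applies $e^{\mathrm i\eta K_{x_i}}$, measures $\mathsf Z_1,\mathsf Z_2,\mathsf Z_3$, and writes the three outcomes.
2. For each $i$, the center applies $e^{\mathrm i\eta L_u}$ to its share of the $i$-th factor, controlled on $u$, with each $\mathsf Z_t$ replaced by its announced value.
3. The center measures $\mathsf Y$ on each control qubit and obtains $z\in\{\pm1\}^b$.

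The operator $L_u$ commutes with the nodes' measurements. In computing the law of $z$, we may therefore postpone those measurements until after $e^{\mathrm i\eta L_u}$ is applied. Subsequent operations on the nodes' registers do not affect the reduced state of the control qubits, so we may then replace the measurements by $e^{-\mathrm i\eta K_{x_i}}$. Thus $z$ has the law obtained by measuring

$$\Xi=2^{-b/2}\sum_ue^{-\mathrm im\vartheta_u}|u\rangle\otimes\bigotimes_{i=1}^mW_{u,x_i}\Psi.$$

Let $\varphi=\varepsilon\sum_ix_i$, and compare $\Xi$ with the ideal state

$$\Xi_0=2^{-b/2}\sum_ue^{\mathrm i\langle u,\varphi\rangle}|u\rangle\otimes\Psi^{\otimes m}.$$

By independence, the choice of $\vartheta_u$, and (11),

$$\mathbb E_0\langle\Xi_0,\Xi\rangle=2^{-b}\sum_u|\mathbb E_0f(u,x)|^m\ge1-Cb^{-2}.$$

Hence $\mathbb E_0\|\Xi-\Xi_0\|^2\lesssim b^{-2}$.

In $\Xi_0$, the $j$-th control qubit is $(|0\rangle+e^{\mathrm i\varphi_j}|1\rangle)/\sqrt2$, and its $\mathsf Y$-measurement has mean $\sin\varphi_j$. Put $h_j=\mathbb E[z_j\mid x_1,\dots,x_m]-\sin\varphi_j$. Then $|h_j|\le2\|\Xi-\Xi_0\|$, so

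$$\mathbb E_0h_j^2\lesssim b^{-2}.\tag{12}$$

*Step 4: the estimate.* Let $c_m=m\cos^{m-1}(\varepsilon)\sin\varepsilon\asymp\sqrt m$, and set

$$\xi_j=\frac{z_j-\mathbb E_0z_j}{c_m}.$$

Then $|\xi_j|\lesssim m^{-1/2}$. If $m\|\mu\|_2^2>1$, this alone proves (8), since $m^{-1/2}+|\mu_j|\le2\|\mu\|_2\le2m\|\mu\|_2^3$.

Suppose instead that $m\|\mu\|_2^2\le1$. We have

$$\mathbb E\sin\varphi_j=\operatorname{Im}(\cos\varepsilon+\mathrm i\mu_j\sin\varepsilon)^m.$$

This function of $\mu_j\in[-1,1]$ is odd, has derivative $c_m$ at zero, and has third derivative bounded by $m^{3/2}$. Therefore

$$|\mathbb E\sin\varphi_j-c_m\mu_j|\le m^{3/2}|\mu_j|^3/6.$$

The $\chi^2$-divergence of the inputs from uniform signs is $\prod_j(1+\mu_j^2)^m-1\le2m\|\mu\|_2^2$. By (12) and Cauchy–Schwarz,

$$|\mathbb Eh_j-\mathbb E_0h_j|\lesssim b^{-1}\sqrt m\,\|\mu\|_2.$$

Finally, $\mathbb E_0z_j=\mathbb E_0h_j$. Adding the last two bounds and dividing by $c_m$ gives (8). ∎

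### 5.2. Proof of Theorem 4

The lower bound is Theorem 2 with $\sigma=\delta=1$.

Let $\Phi$ be the standard normal distribution function. From $N\ge1$ signs of coordinate $j$, estimate $\theta_j$ by clipping the frequency of positive signs to $[\Phi(-1),\Phi(1)]$ and applying $\Phi^{-1}$. By Hoeffding's inequality, the error has second moment $O(1/N)$ and sixth moment $O(1/N^3)$.

If each node sends $k\wedge d$ signs, spread evenly over the coordinates, the risk is $O(d^2/(n(k\wedge d)))$ for all $k\ge1$ and $n\ge d$. This settles $q\le3$. It remains to attain risk $O(d^2/(n(2^q\wedge d)))$ for $q\ge4$.

Let $b=(2^{q-3}-1)\wedge d$ and $m=b^{52}$. Then

$$b\asymp2^q\wedge d,\qquad8(b+1)\le2^q,\qquad n\ge4dmb^2.$$

First let $\lfloor n/2\rfloor$ nodes send one sign each. This produces a public pilot estimate $\tilde\theta\in[-1,1]^d$, based on $N\asymp n/d$ signs per coordinate.

Cover $[d]$ by $\lceil d/b\rceil$ blocks of size $b$, allowing overlap. Give each block $\gtrsim nb/(md)$ disjoint batches of $m$ remaining nodes. Each batch runs Lemma 13, with its own copy of the shared state, on the signs $x_{ij}=\operatorname{sign}(X_{ij}-\tilde\theta_j)$ in its block.

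Given $\tilde\theta$, these signs are independent with means $\mu_j=2\Phi(\theta_j-\tilde\theta_j)-1$. Since $|\mu_j|\le|\theta_j-\tilde\theta_j|$, the vector of means in one block satisfies

$$\mathbb E\|\mu\|_2^2\lesssim bd/n,\qquad\mathbb E\|\mu\|_2^6\lesssim(bd/n)^3.$$

Let $\hat\mu_j$ be the average of $\xi_j$ over the batches of one block containing $j$. Adding the conditional variance and the squared bias (8) gives

$$\mathbb E(\hat\mu_j-\mu_j)^2\lesssim\frac d{nb}+\frac1{b^2}\cdot\frac{bd}n+m^2\Big(\frac{bd}n\Big)^3\lesssim\frac d{nb},$$

where the last step uses $n\ge dmb^2$.

The map $t\mapsto2\Phi(t)-1$ on $[-2,2]$ has a Lipschitz inverse. Clip $\hat\mu_j$ to the range of this map, invert it, and add $\tilde\theta_j$. Summing over $j$ gives risk $O(d^2/(nb))$. ∎

### 5.3. Proofs of the remaining applications

We use teleportation [BBC+93], which transmits one qubit using one shared EPR pair and two classical bits from the sender.

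*Proof of Proposition 5.* The Fisher information is $\mathrm{Id}/s$. The claimed rate is thus of order $d^2/(n(2^q\wedge p))$, and Theorem 1 gives the lower bound.

For the upper bound, each node shares $q$ EPR pairs with the center and first writes its label using $k-3$ bits. For each label announced by at least $\lfloor n/(2s)\rfloor$ nodes, the center teleports to that many of them their shares for the protocol of Theorem 4 in dimension $p$. They run it with their remaining three bits. For any other label the estimate is zero.

By Chernoff's bound, a given label is announced too rarely with probability at most $e^{-n/(8s)}\le8s/n$. The total risk is therefore

$$\lesssim s\cdot\frac{p^2}{(n/s)(2^q\wedge p)}+\frac{ds}n\lesssim\frac{d^2}{n(2^q\wedge p)}.\qquad∎$$

*Proof of Corollary 6.* Teleport every qubit, routing node-to-node messages through the center.

In case (i), this gives a protocol in $\Pi_{k+2q,q}$. Since $2q\le2^q$, Theorem 2 gives the lower bound. For the upper bound, the center prepares the state used in Theorem 4 and sends each node its share.

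In case (ii), it gives a protocol in $\Pi^{\rm star}_{k+2q}$, so Theorem 3(i) applies. Sending $(k+q)\wedge d$ signs per node matches this bound. ∎

*Proof of Corollary 7.* Give the $j$-th pair of symbols the probabilities $(1\pm\theta_j)/(2d)$, with $\theta\in[-\frac12,\frac12]^d$. The Fisher information is diagonal, with entries $1/(d(1-\theta_j^2))\le4/(3d)$. Taking $d$ times the difference within each pair turns a distribution estimate with squared error $\ell$ into an estimate of $\theta$ with squared error at most $2d^2\ell$. Apply Theorem 3(i) with $\delta=1/2$. ∎

## 6. Discussions

### 6.1. The two conditions on star protocols

Neither condition in Definition 2 can be dropped from Theorem 3(i). In the protocol of Theorem 4 the center acts only at the end, so silence alone is insufficient. By teleportation, the same protocol can start from EPR pairs between each node and a center that speaks, so the product form of the state alone is also insufficient. In both cases, three bits per node give Gaussian risk $O(d/n)$ when $n\ge4d^{55}$.

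### 6.2. Remaining cases

In the Gaussian model of Theorem 4, with unlimited entanglement and large $n$, the risk is of order $d^2/n$ for $k=1$ and $d/n$ for $k\ge3$. We do not determine it for $k=2$.

The exponent $54$ has not been optimized. Theorems 1–3 hold for every $n$, but we do not claim that Theorems 1 and 2 are tight below the sample sizes stated in Section 2.3.
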